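\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\n}{\mathbf n}

\title{Variance Reduction for Generalized-Smooth Variational Inequalities at an Optimal Additive Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational inequalities whose operator is $p$-quasi-sharp and is the average of $N$ monotone, $\alpha$-symmetric generalized-smooth components. Away from the solutions, the local Lipschitz constants can be exponentially large. We give a parameter-free method that, for $\alpha=1$, reaches distance $\varepsilon$ from the solution set in
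$\Ot(N+\sqrt N\kappa+(L_1R)^2)$ expected component evaluations. Here $R$ is the initial distance, $\kappa=L_*/(\mu\varepsilon^{p-2})$, and $L_*$ is the Lipschitz constant \emph{at the solutions}. An analogous bound holds for every $\alpha\in(0,1]$. Up to logarithms, generalized smoothness therefore adds to the optimal Lipschitz complexity a single term that depends on none of $N$, $\mu$ and $\varepsilon$. We also prove a lower bound $\widetilde\Omega(\sqrt\kappa L_1R)$ for zero-respecting methods, which shows that the exponent $2$ of the additive term cannot be reduced. For $p=2$, fixed $N$ and $\kappa\ge(L_1R)^{2/5}$, the complexity is $\widetilde\Theta(\kappa+\sqrt\kappa L_1R)$. In particular, a sum of two operators can be polynomially harder than a single unconstrained one.
\end{abstract}

\section{Introduction}

Let $U\subseteq\R^m$ be closed and convex. We consider the finite-sum variational inequality (VI) of finding $u^*\in U$ with
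\begin{equation}\label{vi}
\ip{F(u^*)}{u-u^*}\ge0\quad\forall u\in U,\qquad F=\frac1N\sum_{i=1}^NF_i .
\end{equation}
This model covers empirical risk minimization, sampled saddle-point problems and equilibrium computation. We write $U^*$ for the solution set, $d(u)=\operatorname{dist}(u,U^*)$, and $R=d(u_0)$ for the distance from the starting point $u_0\in U$. The cost of a method is its number of component evaluations.

\paragraph{Generalized smoothness and quasi-sharpness.}
The $\alpha$-symmetric condition of \cite{chen}, which extends the $(L_0,L_1)$-smoothness of \cite{zhang}, lets the Lipschitz constant of an operator $G$ grow with its norm:
\begin{equation}\label{gs}
\|G(u)-G(v)\|\le\Big(L_0+L_1\max_{w\in[u,v]}\|G(w)\|^\alpha\Big)\|u-v\|.
\end{equation}
Vankov, Nedi\'c and Sankar \cite{vns,vns2} studied VIs under \eqref{gs} and $p$-quasi-sharpness,
\begin{equation}\label{qs}
\ip{F(u)}{u-u^*}\ge\mu\,d(u)^p,\qquad u\in U,\ u^*\in U^*.
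\end{equation}
In the rest of this section we take $\alpha=1$.

\paragraph{A single operator.}
For one monotone operator on $\R^m$ the picture is nearly complete. Extragradient pays an additive $(L_1R)^2$ for generalized smoothness \cite{cl,gl}. The exponent was lowered to $4/3$ in \cite{ty} and to the optimal value $6/5$ in \cite{r3}. Under \eqref{qs} with $p=2$, restarting the method of \cite{r3} costs $\Ot(L_0/\mu+(L_1R)^{6/5})$. With constraints, the bounds of \cite{gl} still contain $e^{L_1R}$.

\paragraph{Finite sums and variance reduction.}
For $L$-Lipschitz components and a $\mu$-strongly monotone average, variance reduction gives the complexity $\Ot(N+\sqrt NL/\mu)$ \cite{pb,am}; see \cite{hxz,zhou} for optimality results. Chu, Liu and Huang \cite{clh} imposed \eqref{gs} on each component and \eqref{qs} on the average, and proposed the parameter-free method AEG-VR. They proved almost-sure convergence. Their expected rates assume deterministic bounds on random quantities generated by the method, and they give no complexity in terms of $N$ and the problem constants. Their work leaves open what variance reduction can achieve in this model.

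The single-operator theory does not apply, because large components can cancel in the average. Using the Lipschitz constant on a ball of radius $O(R)$ multiplies the condition number by $e^{O(L_1R)}$. A snapshot is reliable only within distance $O(1/L_1)$, so one would expect to need a number of full passes that is polynomial in $L_1R$. For convex minimization without a growth condition this is indeed so: about $N(L_1R)^{2/3}$ evaluations are necessary \cite{r2}. We show that quasi-sharpness removes this product.

\paragraph{Main contributions.}
Let $\sigma$ be the largest root mean square of $\|F_i(u^*)\|$ over solutions $u^*$. Put $L_*=L_0+L_1\sigma$ and $\kappa=L_*/(\mu\varepsilon^{p-2})$, where $p\ge2$ and $\varepsilon\le1/L_1$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Additive cost without parameters.} For monotone components, one method that knows no problem constant reaches every accuracy $\varepsilon$ in
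$\Ot(N+\sqrt N\kappa+(L_1R)^2)$
expected evaluations (Theorem~\ref{main}). The theorem allows constraints and every $\alpha\in(0,1]$, and assumes nothing about the trajectory.
\item \textbf{Optimality of the additive term.} Two components can force $\widetilde\Omega(\sqrt\kappa L_1R)$ evaluations (Theorem~\ref{lb}). Hence $(L_1R)^2$ cannot be replaced by a smaller power. The other two terms are needed already for Lipschitz components.
\item \textbf{Tight complexity for fixed $N$.} For $p=2$ and $\kappa\ge(L_1R)^{2/5}$, the complexity is $\widetilde\Theta(\kappa+\sqrt\kappa L_1R)$ (Corollary~\ref{tight}).
\end{enumerate}
The lower bounds are for zero-respecting methods, deterministic or randomized. Unlike \cite{clh}, we assume that the components are monotone on $\R^m$, and we evaluate them outside $U$. Without monotonicity, exponentially many evaluations can be necessary (Proposition~\ref{exp}). In our bounds, $\Ot$ never hides $\log\|F_i(u_0)\|$, which can be of order $L_1R$.

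\begin{table}[ht]
\centering\small
\caption{Evaluations needed for $d(u)\le\varepsilon$ when $\alpha=1$ and $p=2$.}
\begin{tabular}{lll}
\toprule
Source & Setting & Guarantee\\
\midrule
\cite{am} & Lipschitz sum, strongly monotone & $\Ot(N+\sqrt N\kappa)$\\
\cite{r3}, restarted & one monotone operator, $U=\R^m$ & $\Ot(\kappa+(L_1R)^{6/5})$\\
\cite{clh} & general components & rate under trajectory conditions\\
Theorem~\ref{main} & monotone components & $\Ot(N+\sqrt N\kappa+(L_1R)^2)$\\
Corollary~\ref{tight} & same, $N$ fixed, $\kappa\ge(L_1R)^{2/5}$ & $\widetilde\Theta(\kappa+\sqrt\kappa L_1R)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{s2} fixes the setting. Section~\ref{s3} gives a phase that approaches the solutions without any snapshot. Section~\ref{s4} adds a variance-reduced phase and proves the upper bounds. Section~\ref{s5} proves the lower bounds, and Section~\ref{s6} concludes.

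\section{Preliminaries}\label{s2}

\subsection{Notation and Assumptions}

We write $P_U$ for the Euclidean projection, $\mathcal N_U$ for the normal cone, $B(z,r)$ for a closed ball, and $\E_i$ for the uniform average over $i\in\{1,\dots,N\}$. The letter $C$ denotes sufficiently large constants that depend only on $p$.

\begin{assumption}\label{a1}
The set $U$ is nonempty, closed and convex.
\end{assumption}
\begin{assumption}\label{a2}
Each $F_i:\R^m\to\R^m$ is continuous and monotone, and satisfies \eqref{gs} on $\R^m$ with common constants $L_0,L_1>0$ and $\alpha\in(0,1]$.
\end{assumption}
\begin{assumption}\label{a3}
The set $U^*$ is nonempty, \eqref{qs} holds with $\mu>0$ and $p\ge2$, and $\sigma^2:=\sup_{u^*\in U^*}\E_i\|F_i(u^*)\|^2<\infty$.
\end{assumption}

The number $\sigma$ is finite whenever $U^*$ is bounded. The case $p<2$ is covered when $U$ is bounded, since \eqref{qs} then holds with exponent $2$ and constant $\mu\operatorname{diam}(U)^{p-2}$. Define
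\[
L_*=L_0+L_1\sigma^\alpha,\qquad r_*=L_*^{(1-\alpha)/\alpha}L_1^{-1/\alpha},\qquad \kappa_\varepsilon=\frac{L_*}{\mu\varepsilon^{p-2}}.
\]
For $\alpha=1$ we have $r_*=1/L_1$.

A problem is \emph{normalized} if Assumptions~\ref{a1}--\ref{a3} hold with $\alpha=L_0=L_1=1$ and $\sigma\le1$. The \emph{$(L,r)$-rescaled} problem has feasible set $U/r$ and components $u\mapsto F_i(ru)/(Lr)$.

\subsection{Auxiliary Results}

\begin{lemma}\label{scale}
If $2L_*\le L\le4L_*$ and $r_*/2\le r\le r_*$, then the $(L,r)$-rescaled problem is normalized, with sharpness constant $\mu r^{p-2}/L$.
\end{lemma}
\begin{proof}
Put $\gamma=L_*r_*=(L_*/L_1)^{1/\alpha}$. Then $\sigma\le\gamma\le Lr$. For $g\ge0$,
\[
L_0+L_1g^\alpha=L_0+L_*(g/\gamma)^\alpha\le2L_*+g/r_*\le L+g/r .
\]
Substitute the rescaling into \eqref{gs} and \eqref{qs}.
\end{proof}

For a normalized problem we fix $\varepsilon\in(0,2]$ and put $\bar\kappa=32^{p-2}/(\mu\varepsilon^{p-2})$. By \eqref{qs},
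\begin{equation}\label{growth}
\ip{F(u)}{u-u^*}\ge d(u)^2/\bar\kappa\qquad\text{if }u\in U,\ u^*\in U^*,\ d(u)\ge\varepsilon/32.
\end{equation}
Let $\ell_i(u)=1+\|F_i(u)\|$ and $\ell(u)=\E_i\ell_i(u)$. Let $\n_i(u)=F_i(u)/\|F_i(u)\|$, with $\n_i(u)=0$ if $F_i(u)=0$.

\begin{lemma}
For a normalized problem and all $u,v\in\R^m$,
\begin{align}
\ell_i(v)&\le e^{\|u-v\|}\ell_i(u),\label{gron}\\
\ip{F_i(u-\n_i(u)/4)}{\n_i(u)}&\ge0.7\,\ell_i(u)-1.\label{probe}
\end{align}
\end{lemma}
\begin{proof}
For a unit vector $w$, the function $\phi(t)=\|F_i(u+tw)-F_i(u)\|$ has upper Dini derivative at most $\ell_i(u)+\phi(t)$. Gr\"onwall's inequality gives $\phi(t)\le(e^t-1)\ell_i(u)$. Both claims follow, since $e^{1/4}<1.3$.
\end{proof}

We use twice the identity
\begin{equation}\label{id}
\|x-g-u\|^2=\|x-u\|^2-2\ip g{y-u}+\|x-g-y\|^2-\|x-y\|^2 .
\end{equation}
The next lemma is the linear convergence theorem for variance-reduced extragradient, applied with the regularizer $\|\cdot-z\|^2/(2A)$ restricted to $W$.

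\begin{lemma}[\cite{am}]\label{vr}
Let $F$ be monotone on a closed convex set $W$. Let $q$ be a positive probability vector with
$\sum_iq_i\|(F_i(u)-F_i(v))/(Nq_i)\|^2\le \bar L^2\|u-v\|^2$ on $W$. For $z\in W$ and $A>0$, let $\hat y$ solve the VI on $W$ with operator $F+(\cdot-z)/A$. Given $q,\bar L,A$ and $\delta\in(0,\frac12]$, variance-reduced extragradient returns $y\in W$ with
$\E\|y-\hat y\|^2\le\delta\|z-\hat y\|^2$. It uses $O((N+\sqrt N\bar LA)\log(1/\delta))$ evaluations in expectation.
\end{lemma}

The following result is needed only for Theorem~\ref{fixedN}.

\begin{lemma}[{\cite[Theorem 3.4 and Proposition 3.3]{r3}}]\label{everest}
Let $H:\R^m\to\R^m$ be continuous and monotone, and satisfy \eqref{gs} with $\alpha=1$ and constants $L_0',L_1'>0$. Suppose that $H$ has a zero within distance $R'$ of a point $s$. Given these data and $\eta>0$, a point with $\|H\|\le\eta$ can be found deterministically within either of the following numbers of evaluations:
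\begin{enumerate}[label=(\roman*)]
\item $O\big(1+L_0'R'/\eta+(L_1'R')^{6/5}\big)$;
\item $O\big(L_0'R'/\eta+(1+L_1'R')\log[(2+L_0'R'/\eta)(1+L_1'\|H(s)\|/L_0')]\big)$.
\end{enumerate}
\end{lemma}

\section{Stochastic Proximal Localization}\label{s3}

Throughout this section the problem is normalized.

\subsection{Algorithmic Framework}

A budget of $K$ evaluations pays for $K/N$ snapshots. Section~\ref{s4} shows that this suffices once $d(u)^2$ is at most a small multiple of $K/N$. The first phase reaches that distance with no snapshot at all.

It is a restarted stochastic proximal point method; see \cite{ad,scr,tov} for earlier analyses of such methods. The resolvents are computed by extragradient with a norm-dependent stepsize, as in \cite{vns,cl}, and stopped by a relative-error test in the style of \cite{ss}.

\begin{algorithm}[ht]
\caption{Inexact resolvent of $\eta F_i$ at $x$}\label{res}
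\textbf{Initialization:} Let $H(y)=y-x+\eta F_i(y)$ and set $y=x$.

\textit{Step 1:} Return $y$ if
\begin{equation}\label{tol}
\|y-x+\eta F_i(y)\|\le\tfrac12\|y-x\|+\eta .
\end{equation}

\textit{Step 2:} With $\lambda=1/(8+8\|H(y)\|)$, set $y'=y-\lambda H(y)$ and $y\gets y-\lambda H(y')$. Go to Step 1.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Localization}\label{loc}
\textbf{Initialization:} Take $x\in U$, $D_0\ge2$ and an integer $K$. Set $D=D_0$, $J=\lceil\log_2D_0\rceil$ and $\rho=\frac1{64}\sqrt{K/(NJ)}$.

\textit{Step 1:} If $D\le4\rho$, return $x$.

\textit{Step 2:} Set $\eta=D/\sqrt K$ and $x_0=x$. For $k=0,\dots,K-1$, draw $i$ uniformly, compute $y$ by Algorithm~\ref{res} at $x_k$, and set $x_{k+1}=P_U(x_k-\eta F_i(y))$.

\textit{Step 3:} Draw $x$ uniformly from $x_0,\dots,x_{K-1}$. Set $D\gets D/2$ and go to Step 1.
\end{algorithm}

\subsection{Convergence Analysis}

\begin{lemma}\label{rescost}
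Algorithm~\ref{res} returns a point $y$ after $O(1+\eta^2+\|y-x\|^2)$ evaluations.
\end{lemma}
\begin{proof}
The operator $H$ is continuous and $1$-strongly monotone. So it has a zero $\hat y$, and $\|y-\hat y\|\le\|H(y)\|$ for all $y$. Put $D'=\|x-\hat y\|$.

Suppose that \eqref{tol} fails at $y$. Then $\|y-x\|\le2\|H(y)\|-2\eta$, which gives $\eta\ell_i(y)\le3\|H(y)\|$ and $D'\le3\|H(y)\|$. Since $\|y'-y\|\le1/8$, \eqref{gs} and \eqref{gron} yield
\[
\lambda\|H(y')-H(y)\|\le\lambda\big(1+3e^{1/8}\|H(y)\|\big)\|y'-y\|\le\tfrac12\|y'-y\|.
\]
By \eqref{id} and $\ip{H(y')}{y'-\hat y}\ge0$, Step 2 reduces $\|y-\hat y\|^2$ by at least $\frac34\|y'-y\|^2$. Moreover, $\|y'-y\|\ge\frac1{16}\min\{1,D'/3\}$. Hence there are $O(1+D'^2)$ steps; if $D'=0$ there are none. At termination, $D'\le\|y-x\|+\|H(y)\|\le\frac32\|y-x\|+\eta$.
\end{proof}

Fix $x\in U$ and its nearest solution $u^*$. For each $i$, let $y_i$ be any point that satisfies \eqref{tol}. Put
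\[
g_i=F_i(y_i),\quad g_i^*=F_i(u^*),\quad b_i=\|y_i-x\|,\quad a_i=\ip{g_i-g_i^*}{y_i-u^*}\ge0,
\]
and define
\[
\Delta(x)=\eta^2+\E_i[b_i^2+\eta a_i]+\eta\ip{F(u^*)}{x-u^*}.
\]
Every term is nonnegative. By Lemma~\ref{rescost}, a step from $x$ has expected cost $O(1+\Delta(x))$. The same quantity measures its progress.

\begin{lemma}\label{desc}
$\E_i\,d(P_U(x-\eta g_i))^2\le d(x)^2-\frac14\Delta(x)+7\eta^2$.
\end{lemma}
\begin{proof}
By \eqref{id} and \eqref{tol},
\[
\|x-\eta g_i-u^*\|^2\le d(x)^2-2\eta\ip{g_i}{y_i-u^*}-\tfrac12b_i^2+2\eta^2 .
\]
Now $\ip{g_i}{y_i-u^*}\ge a_i+\ip{g_i^*}{x-u^*}-b_i\|g_i^*\|$ and $2\eta b_i\|g_i^*\|\le\frac14b_i^2+4\eta^2\|g_i^*\|^2$. Average over $i$, and use $\sigma\le1$ and the nonexpansiveness of $P_U$.
\end{proof}

The main difficulty is to bound $\Delta$ from below. Quasi-sharpness concerns all components at one point, whereas each $y_i$ is different, and $\|F_i\|$ can change by a factor $e^{b_i}$ between $y_i$ and $x$. We therefore contract all these points toward $u^*$ until each is within unit distance of the image of $x$. Monotonicity carries the needed information along the contraction.

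\begin{lemma}\label{key}
If $\rho\ge1$ and $d(x)\ge2\rho$, then
\[
\Delta(x)\ge\min\Big\{\frac{d(x)^2}{N\rho^2},\ \frac{\eta\rho\,d(x)}{33\bar\kappa}\Big\}.
\]
\end{lemma}
\begin{proof}
Translate so that $u^*=0$. Put $\theta=\rho/d(x)\le\frac12$ and $w=\theta x$. Then $w\in U$ and $d(w)=\rho$. We may assume $\Delta(x)\le d(x)^2/(N\rho^2)$. Since $b_i^2\le N\Delta(x)$, this gives
\begin{equation}\label{close}
\|w-\theta y_i\|=\theta b_i\le1\qquad\text{for every }i.
\end{equation}
Write $\bar F_i=F_i-g_i^*$ and $\bar g_i=g_i-g_i^*$.

We first bound $\bar F_i(w)$. For any $v$, monotonicity gives
\[
\ip{\bar F_i(\theta y_i+v)}{\theta y_i+v}\ge0,\qquad
\ip{\bar F_i(\theta y_i+v)-\bar g_i}{\theta y_i+v-y_i}\ge0.
\]
Adding these with weights $1-\theta$ and $\theta$, as in the transportation formula of \cite{bss}, we get
\[
\ip{\bar F_i(\theta y_i+v)}{v}\ge\theta\ip{\bar g_i}v-\theta a_i .
\]
Take $v=-\n_i(\theta y_i)/4$. By \eqref{probe},
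\[
0.7\,\ell_i(\theta y_i)\le1+\|g_i^*\|+\theta\|g_i\|+4\theta a_i .
\]
Using \eqref{gron}, \eqref{close} and $e/0.7<4$, we obtain
\begin{equation}\label{fw}
\|\bar F_i(w)\|\le4+5\|g_i^*\|+2\|g_i\|+16\theta a_i .
\end{equation}

Next, $\ip{\bar F_i(w)}{y_i-w}\le\ip{\bar g_i}{y_i-w}$ by monotonicity. Substitute $y_i-w=(1-\theta)x+(y_i-x)$ on the left and $y_i-w=(1-\theta)y_i+\theta(y_i-x)$ on the right. This gives
\[
(1-\theta)\ip{\bar F_i(w)}x\le(1-\theta)a_i+b_i\big(\|\bar F_i(w)\|+\theta\|\bar g_i\|\big).
\]
By \eqref{close} and \eqref{fw},
\[
\ip{\bar F_i(w)}x\le33a_i+b_i\big(8+11\|g_i^*\|+5\|g_i\|\big).
\]
The test \eqref{tol} implies $\eta\|g_i\|\le\frac32b_i+\eta$. Young's inequality then yields
\[
\eta\ip{\bar F_i(w)}x\le33\eta a_i+20b_i^2+7\eta^2+6\eta^2\|g_i^*\|^2 .
\]
Average over $i$ and add $\eta\ip{F(0)}x$ to get $\eta\ip{F(w)}x\le33\Delta(x)$. Finally, \eqref{growth} gives $\ip{F(w)}x=\ip{F(w)}w/\theta\ge\rho\,d(x)/\bar\kappa$.
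\end{proof}

\begin{theorem}\label{thloc}
Suppose that $d(x)\le D_0$ and $K\ge C(N+\sqrt N\bar\kappa)J^{3/2}$. With probability at least $15/16$, Algorithm~\ref{loc} uses $O(KJ+D_0^2)$ evaluations and returns $z\in U$ with $d(z)^2\le K/(256N)$.
\end{theorem}
\begin{proof}
We have $\rho\ge1$, so there are at most $J$ stages. Consider a stage that starts with $d(x_0)\le D$. Summing Lemma~\ref{desc} gives
\begin{equation}\label{sumD}
\sum_{k<K}\E\Delta(x_k)\le4(D^2+7K\eta^2)=32D^2 .
\end{equation}
So the stage has expected cost $O(K+D^2)$. By Markov's inequality, with probability at least $1-1/(32J)$ its output $x$ satisfies
\[
\Delta(x)\le\frac{1024JD^2}K=\frac{D^2}{4N\rho^2}.
\]
The condition on $K$ also gives $1024J/K\le\rho/(66\bar\kappa\sqrt K)$. If $d(x)>D/2$, then $d(x)>2\rho$, and both terms in Lemma~\ref{key} exceed $1024JD^2/K$. This is a contradiction, so $d(x)\le D/2$.

Thus all stages succeed with probability at least $31/32$. In that case $d(z)\le4\rho$ and $16\rho^2\le K/(256N)$. The stages up to and including the first failure have expected total cost $O(KJ+D_0^2)$. Apply Markov's inequality to this cost.
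\end{proof}

\section{Parameter-Free Variance-Reduced Method}\label{s4}

\subsection{Algorithmic Framework}

The second phase takes a cutting step when the components are large, and otherwise solves a regularized problem on a unit ball. This alternation is used for convex sums in \cite{r2}, where the cut comes from convexity of the objective. Our cut is the average of same-sample extragradient directions \cite{mish}.

For $z\in U$, let $\mathrm{VR}(z,A)$ be the output of the method in Lemma~\ref{vr} with
\[
W=U\cap B(z,1),\qquad q_i=\frac{\ell_i(z)}{N\ell(z)},\qquad \bar L=28,\qquad \delta=K^{-6}.
\]
For a normalized problem, $F_i$ is $e\,\ell_i(z)$-Lipschitz on $B(z,1)$ by \eqref{gron}. So the hypothesis of Lemma~\ref{vr} holds whenever $\ell(z)\le10$.

\begin{algorithm}[ht]
\caption{Refinement}\label{ref}
\textbf{Initialization:} Take $z_0\in U$ and an integer $K$. Set $M=\lfloor K/N\rfloor$.

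\textit{Step 1:} For $t=0,\dots,M-1$, set
\[
z_{t+1}=\begin{cases}
P_U\Big(z_t-\dfrac{\E_iF_i(z_t-\n_i(z_t)/4)}{16\,\ell(z_t)}\Big),&\ell(z_t)>10,\\[2mm]
\mathrm{VR}(z_t,\sqrt N),&\ell(z_t)\le10.
\end{cases}
\]

\textit{Step 2:} Set $y=\mathrm{VR}(z_M,K/\sqrt N)$. Return $u=P_U(y-F(y))$ and $v=y-u+F(u)-F(y)$.
\end{algorithm}

Whether or not the problem is normalized, the output satisfies $v\in F(u)+\mathcal N_U(u)$. Hence $\ip{F(u)}{u-u^*}\le\ip v{u-u^*}$, and \eqref{qs} gives
\begin{equation}\label{cert}
\mu\,d(u)^{p-1}\le\|v\|.
\end{equation}
Runs with different guesses of the scales can therefore be compared by $\|v\|$, without knowing $\mu$ or $p$.

\begin{algorithm}[ht]
\caption{Parameter-free method}\label{pf}
For $n=1,2,\dots$, and for each $(j,l)\in\mathbb Z^2$ with $K:=\lfloor2^n/(1+|j|+|l|)^3\rfloor\ge4$, do the following.

\textit{Step 1:} Set $(L,r)=(2^j,2^l)$. On the $(L,r)$-rescaled problem, run Algorithm~\ref{loc} from $u_0/r$ with $D_0=\sqrt K$, followed by Algorithm~\ref{ref}. Abort after $K\log^2K$ evaluations.

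\textit{Step 2:} If the run returns $(u,v)$, convert it to the pair $(ru,Lrv)$ for the original problem. Among all pairs found so far, store one whose second entry has the smallest norm.
\end{algorithm}

\subsection{Convergence Analysis}

\begin{lemma}\label{step}
Consider a normalized problem and let $z\in U$.
\begin{enumerate}[label=(\roman*)]
\item If $\ell(z)>10$, the cutting step reduces $d^2$ by at least $1/128$.
\item Let $\hat y$ solve the VI on $U\cap B(z,1)$ with operator $F+(\cdot-z)/A$. Then $d(\hat y)^2\le d(z)^2-\|z-\hat y\|^2$.
\item If also $\|z-\hat y\|<1$, then $(z-\hat y)/A\in F(\hat y)+\mathcal N_U(\hat y)$. In that case either $d(\hat y)<\varepsilon/32$ or $(1+2A/\bar\kappa)d(\hat y)^2\le d(z)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u^*$ be the solution nearest to $z$.

(i) Put $y_i=z-\n_i(z)/4$. Monotonicity between $y_i$ and $u^*$, together with \eqref{probe}, gives
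\[
\ip{F_i(y_i)}{z-u^*}\ge\ip{F_i(u^*)}{z-u^*}-\tfrac14\|F_i(u^*)\|+\tfrac14(0.7\,\ell_i(z)-1).
\]
So $g=\E_iF_i(y_i)$ satisfies $\ip g{z-u^*}\ge(0.7\,\ell(z)-2)/4\ge\ell(z)/8$. Also $\|g\|\le1.3\,\ell(z)$ by \eqref{gron}. The decrease is at least $1/64-(1.3/16)^2\ge1/128$.

(ii), (iii) The set $U$ meets the interior of the ball. Hence there is $\tau\ge0$, equal to zero if $\|z-\hat y\|<1$, such that $(1+\tau)(z-\hat y)/A\in F(\hat y)+\mathcal N_U(\hat y)$. It follows that
\[
\|\hat y-u^*\|^2\le d(z)^2-\|z-\hat y\|^2-\frac{2A}{1+\tau}\ip{F(\hat y)}{\hat y-u^*}.
\]
Apply \eqref{qs} and \eqref{growth}.
\end{proof}

\begin{proposition}\label{thref}
Consider a normalized problem. Suppose that $d(z_0)^2\le K/(256N)$ and $K\ge C(N+\sqrt N\bar\kappa)\log(4K/\varepsilon)$. With probability at least $7/8$, Algorithm~\ref{ref} uses $O(K\log K)$ evaluations and returns a pair with $\|v\|\le\mu\varepsilon^{p-1}$.
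\end{proposition}
\begin{proof}
Put $\xi=K^{-2}$. The expected cost is $O(K\log K)$ by Lemma~\ref{vr}. By Markov's inequality and a union bound, the following holds with probability at least $7/8$: the cost is $O(K\log K)$, and every call $\mathrm{VR}(z,A)$ with $\ell(z)\le10$ returns $y$ with $\|y-\hat y\|\le\xi\|z-\hat y\|$. We work on this event. Note that $\|z-\hat y\|\le d(z)$ by Lemma~\ref{step}(ii).

Write $d_t=d(z_t)$. Lemma~\ref{step} gives $d_{t+1}\le(1+\xi)d_t$, and $(1+\xi)^M\le2$. Call a step \emph{long} if it is a cut or if $\|z_t-\hat y\|=1$. Then
\[
d_{t+1}^2\le d_t^2+3\xi d_t^2-\tfrac1{128}\mathbf 1\{\text{step $t$ is long}\}.
\]
Since $\sum_t3\xi d_t^2\le1$, there are at most $128(d_0^2+1)\le K/(2N)+128$ long steps. So at least $K/(4N)$ steps are not long.

We claim that $d_M\le\varepsilon/8$. This is clear if some $d_t<\varepsilon/16$. Otherwise, put $\gamma=\min\{1,\sqrt N/\bar\kappa\}$. In a step that is not long, Lemma~\ref{step}(iii) gives $d(\hat y)\le d_t/\sqrt{1+\gamma}\le(1-\gamma/4)d_t$. As $\xi\le\gamma/8$, we get $d_{t+1}\le(1-\gamma/8)d_t$. Therefore $d_M\le2d_0\exp(-\gamma K/(32N))\le\varepsilon/8$.

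In Step 2 we have $d_M\le\frac14$. So $\ell(z_M)\le2e^{1/4}\le10$, the operator $F$ is $28$-Lipschitz on $B(z_M,1)$, and $\|z_M-\hat y\|<1$. With $A=K/\sqrt N$, Lemma~\ref{step}(iii) gives $\|\hat y-P_U(\hat y-F(\hat y))\|\le d_M/A$. Hence
\[
\|y-u\|\le d_M/A+30\xi d_M\le31d_M/A .
\]
In particular $u\in B(z_M,1)$, and $\|v\|\le29\|y-u\|\le113\varepsilon/A\le\varepsilon/\bar\kappa\le\mu\varepsilon^{p-1}$.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $T_\varepsilon$ be the number of evaluations after which the point stored by Algorithm~\ref{pf} stays within distance $\varepsilon$ of $U^*$. For every $\varepsilon\in(0,r_*]$,
\[
\E T_\varepsilon\le C\Lambda K_\varepsilon\log^4(\Lambda K_\varepsilon),
\]
where
\[
K_\varepsilon=\Big(\frac R{r_*}\Big)^2+\big(N+\sqrt N\kappa_\varepsilon\big)\log\frac{3r_*}\varepsilon,
\qquad \Lambda=\big(2+|\log L_*|+|\log r_*|\big)^3 .
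\]
In particular, the distance from the stored point to $U^*$ tends to zero almost surely.
\end{theorem}
\begin{proof}
Fix $(j,l)$ such that $(L,r)=(2^j,2^l)$ satisfies the conditions of Lemma~\ref{scale}. Then $(1+|j|+|l|)^3=O(\Lambda)$. The rescaled problem has initial distance at most $2R/r_*$, target accuracy $\varepsilon/r\le2$, and $\bar\kappa\le4\cdot32^{p-2}\kappa_\varepsilon$.

Theorem~\ref{thloc} and Proposition~\ref{thref} therefore apply whenever $K\ge CK_\varepsilon\log^2(2K_\varepsilon)$. With probability at least $3/4$, such a run costs $O(K\log K)$, so it is not aborted, and it gives $\|v\|\le\mu\varepsilon^{p-1}$ in the original units. By \eqref{cert}, every point stored afterwards is within $\varepsilon$ of $U^*$.

Each round $n\ge n_0$ contains such a run, for some $n_0$ with $2^{n_0}\le C\Lambda K_\varepsilon\log^2(2K_\varepsilon)$. Round $n$ costs $O(2^nn^2)$, because $\sum_{j,l}(1+|j|+|l|)^{-3}<\infty$. The rounds are independent, so
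\[
\E T_\varepsilon\le C\sum_{n\ge1}2^nn^2\,4^{-(n-n_0)_+}\le C2^{n_0}n_0^2 .\qedhere
\]
\end{proof}

When $N$ is small and $R$ is very large, warm-starting the resolvents gives a better bound.

\begin{theorem}\label{fixedN}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $N$ be fixed, and let $\varepsilon\le r_*$. A method that knows the problem constants and $R$ finds $u\in U$ with $d(u)\le\varepsilon$, with probability at least $3/4$, in
\[
\Ot\big(1+\kappa_\varepsilon+\sqrt{\kappa_\varepsilon}\,R/r_*+(R/r_*)^{6/5}\big)
\]
evaluations. The hidden factor is a polynomial in $\log(2+\kappa_\varepsilon+R/r_*+r_*/\varepsilon)$.
\end{theorem}
\begin{proof}
Rescale by $(2L_*,r_*)$. Run Algorithms~\ref{loc} and~\ref{ref} with $D_0=\max\{2,R/r_*\}$ and the least $K$ allowed by Theorem~\ref{thloc} and Proposition~\ref{thref}. Then $K=\Ot(1+\kappa_\varepsilon)$.

We change only the computation of resolvents. At each iterate $x$ and for every $i$, we use Lemma~\ref{everest} to find $y_i$ with $\|H(y_i)\|\le\eta$, where $H(y)=y-x+\eta F_i(y)$. This implies \eqref{tol}, so only the cost analysis changes. If $\hat y$ is the zero of $H$, then $\eta\|F_i(y)\|\le2\|H(y)\|+\|\hat y-x\|$ for all $y$. So $H$ satisfies \eqref{gs} with $L_1'=2$ and any $L_0'\ge1+\eta+\|\hat y-x\|$.

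At the first iterate of a stage we have $d(x)\le D$. For the nearest solution $u^*$,
\[
\|\hat y-x\|\le\|H(u^*)\|+D\le2D+\eta\sqrt N\le3D .
\]
Lemma~\ref{everest}(i), started at $x$, costs $O(D^2/\eta+D^{6/5})=O(\sqrt KD+D^{6/5})$.

At a later iterate $x$ with predecessor $x'$, start from the point $s$ computed for index $i$ at $x'$. Put $R'=\eta+\|x-x'\|+\|s-x'\|$. Then $\|s-\hat y\|\le\|H(s)\|\le\eta+\|x-x'\|\le R'$, and we may take $L_0'=1+2R'$. Since $R'\ge\eta$, Lemma~\ref{everest}(ii) costs
\[
O\big((1+\eta)\log(2+\eta)\,(R'/\eta)^2\big).
\]
Also $R'\le2\eta+2\max_ib_i$, with $b_i$ taken at $x'$, so $R'^2\le16N\Delta(x')$. By \eqref{sumD} and $K\eta^2=D^2$, the stage has expected cost $O((K+\sqrt KD)\log(2+D)+D^{6/5})$. Sum over the stages and conclude as in Theorem~\ref{thloc}, Proposition~\ref{thref} and \eqref{cert}.
\end{proof}

\section{Lower Bounds}\label{s5}

A method is \emph{zero-respecting} \cite{cdhs} if each query, and the output, is supported on coordinates that are nonzero in $u_0$ or in an earlier answer. It may choose indices and points adaptively and at random. The methods of Section~\ref{s4} are zero-respecting on the instances below, and the bounds hold for every realization of the random choices. Other values of $L_0$ and $L_1$ are obtained by rescaling, with $L_1R$ in place of $R$.

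\subsection{The Cost of Generalized Smoothness}

\begin{theorem}\label{lb}
There is $c>0$ with the following property. Let $R$ be sufficiently large, let $864\le\kappa\le R^2/\log^{11}R$, and let $N\ge1$. There is a normalized problem with $p=2$, $\mu=1/\kappa$, $\sigma=0$ and $d(u_0)\le R$ on which every zero-respecting method needs at least
\[
c\,\sqrt\kappa\,R/\log^5R
\]
evaluations to reach $d(u)\le1$. For $N\ge2$ the problem is unconstrained. For $N=1$ the set $U$ is a box.
\end{theorem}

As in \cite{r3}, we define an operator that reveals one coordinate per query by prescribing its inverse. Two further ingredients are needed here. A dyadic kernel keeps the inverse monotone while the size of the operator changes rapidly. A maximal monotone extension then makes the problem sharp near the solution without altering the answers that a method sees.

\begin{proof}
Let $k=2^{n-1}$ be the largest power of two with $7600\,n^5k\le\sqrt\kappa R$. For large $R$ we have $k\ge4c\sqrt\kappa R/\log^5R$, $k\ge\kappa$ and $k\ge64n^5$. Put
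\[
\beta=\sqrt{864k/\kappa}\in[1,\sqrt k],\qquad t=128n^5\beta^2,\qquad b=\frac{2t}\beta,\qquad\theta=\frac\beta{4\sqrt k}.
\]
We work with points $x=(x_0,\dots,x_k)\in\R^{k+1}$. Let $u_0=(t,0,\dots,0)$ and $x^*=(t,b,\dots,b)$. Then $\|u_0-x^*\|=b\sqrt k\le R$.

\medskip\noindent\emph{Step 1: a dyadic kernel.}
Let $Z_{il}$ be $1/n$ times the number of dyadic subintervals $I$ of $\{1,\dots,k\}$ that contain both $i$ and $l$. For $v\in\R^k$,
\[
\tau(v):=\ip{Zv}v=\frac1n\sum_I\Big(\sum_{i\in I}v_i\Big)^2\ge\frac{\|v\|^2}n .
\]
Each set $\{j,\dots,k\}$ is a disjoint union of at most $n$ dyadic intervals. As in the Rademacher--Menshov inequality, this gives $|\sum_{i\ge j}v_i|\le n\sqrt{\tau(v)}$.

Let $Q_{il}=1$ for $l\le i$ and $Q_{il}=Z_{il}$ for $l>i$. Then $Q+Q^\top=\mathbf 1\mathbf 1^\top+Z$. Each column of $Q$ is nonnegative, nondecreasing and ends in $1$, so it is a convex combination of indicators of sets $\{j,\dots,k\}$. Hence, for $w\ge0$ with $s=\sum_iw_i$,
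\begin{equation}\label{Q}
\ip{Qv}v\ge\tfrac12\tau(v),\qquad|\ip{Qw}v|\le sn\sqrt{\tau(v)} .
\end{equation}

\noindent\emph{Step 2: the inverse map.}
Define
\[
g(w)=(s,-\beta w),\qquad \mathcal M(w)=4n^2\beta^2(1+s)^{1/n-1}(Qw+2n^3s\mathbf 1),\qquad
\Psi(g)=\frac{\log(1+\|g\|)}{\|g\|}\,g,
\]
with $\Psi(0)=0$. The map $g$ is linear. The map $\Psi$ is $C^1$, and its Jacobian is symmetric with eigenvalues $1/(1+\|g\|)\le\log(1+\|g\|)/\|g\|$.

Let $w\ge0$, $v\in\R^k$ and $\dot s=\sum_iv_i$. By \eqref{Q},
\begin{align*}
\frac{\ip{\mathcal M'(w)v}v}{4n^2\beta^2(1+s)^{1/n-1}}
&=\ip{Qv}v+2n^3\dot s^2-\Big(1-\frac1n\Big)\frac{\dot s}{1+s}\big(\ip{Qw}v+2n^3s\dot s\big)\\
&\ge\frac{\tau(v)}2+2n^2\dot s^2-n|\dot s|\sqrt{\tau(v)}
\ \ge\ \frac{\tau(v)}4+n^2\dot s^2\ \ge\ \frac{\|g(v)\|^2}{4n\beta^2}.
\end{align*}
Since $\|g(w)\|\ge s$, the largest eigenvalue of $\Psi'(g(w))$ is at most
\[
\frac{\log(1+s)}s\le\frac{1+\log(1+s)}{1+s}\le n(1+s)^{1/n-1}.
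\]
Integrating along segments, we obtain for all $w,w'\ge0$
\begin{equation}\label{dom}
\ip{\mathcal M(w)-\mathcal M(w')}{w-w'}\ge\ip{\Psi(g(w))-\Psi(g(w'))}{g(w)-g(w')} .
\end{equation}

Let $\chi_i(x)=x_0-\beta x_i$ for $1\le i\le k$, so that $\ip{\chi(x)}w=\ip x{g(w)}$. The map $\mathcal M$ is continuous and coercive on the orthant. Hence for each $x$ there is $w=w(x)$ with
\begin{equation}\label{lcp}
w\ge0,\qquad\mathcal M(w)\ge\chi(x),\qquad\ip{\mathcal M(w)-\chi(x)}w=0 .
\end{equation}
We claim that
\begin{equation}\label{chain}
x_i=0\ \text{ for all }i>j\quad\Longrightarrow\quad w_i(x)=0\ \text{ for all }i>j+1 .
\end{equation}
Suppose that the last index $i$ with $w_i>0$ exceeds $j+1$. Then \eqref{lcp} gives $\mathcal M_i(w)=x_0\le\mathcal M_{i-1}(w)$. But $(Qw)_i-(Qw)_{i-1}=(1-Z_{i-1,i})w_i>0$, a contradiction.

\medskip\noindent\emph{Step 3: a monotone graph.}
Let
\[
h(y)=t\Big(y_0-t+\theta\big\|((b-y_i)_+)_{i=1}^k\big\|\Big)_+ .
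\]
This function is convex, nonnegative, and positively homogeneous about $x^*$. The expression in the outer parentheses is $2$-Lipschitz. Consider the graphs
\begin{align*}
\Gamma_1&=\{(x-\Psi(g),\,g):\ x_k=0,\ g=g(w(x))\},\\
\Gamma_2&=\{(y,g'):\ \chi(y)\le-\tfrac t2\mathbf 1,\ g'\in\partial h(y)\}.
\end{align*}
The graph $\Gamma_2$ is monotone. So is $\Gamma_1$, by \eqref{dom} and because \eqref{lcp} implies
$\ip{\chi(x)-\chi(x')}{w-w'}\ge\ip{\mathcal M(w)-\mathcal M(w')}{w-w'}$.

We show that their union is monotone. Let $(z,g)\in\Gamma_1$ come from $x$ and $w$, and let $(y,g')\in\Gamma_2$. By \eqref{lcp} and \eqref{dom} with $w'=0$, we have $\ip gz\ge0$. Also $\ip gy=\ip{\chi(y)}w\le-st/2$ and $\ip{g'}{z-y}\le h(z)$. Thus
\[
\ip{g-g'}{z-y}\ge st/2-h(z).
\]
To bound $h(z)$, put $\psi=12n^5\beta^2(1+s)^{1/n}$. Then $\chi_i(x)\le\mathcal M_i(w)\le\psi$ for all $i$. Since $x_k=0$, this gives $x_0\le\psi$, and also $(b-x_i)_+\le b+(\psi-x_0)/\beta$. Hence
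\[
x_0-t+\theta\|((b-x_i)_+)_i\|\le x_0-\tfrac t2+\tfrac14(\psi-x_0)\le\psi-\tfrac t2 .
\]
Moreover, $\|z-x\|\le\log(1+2\beta s)\le2\beta n(1+s)^{1/n}$. Therefore
\[
h(z)\le16n^5\beta^2t\,\big((1+s)^{1/n}-4\big)_+ .
\]
This vanishes if $1+s\le4^n$. Otherwise $(1+s)^{1/n}\le2s/4^{n-1}=2s/k^2$, and so $h(z)\le32n^5ts/k\le st/2$. Hence $\Gamma_1\cup\Gamma_2$ is monotone.

\medskip\noindent\emph{Step 4: the hard operator.}
Extend $\Gamma_1\cup\Gamma_2$ to a maximal monotone operator $\mathcal A$. The operator $\mathcal A^{-1}+\Psi$ is maximal monotone, and it is coercive because $(x^*,0)\in\Gamma_2$. It is therefore surjective \cite{bc}. Put $G=(\mathcal A^{-1}+\Psi)^{-1}$. For $g\in G(x)$ and $g'\in G(x')$,
\[
\ip{x-x'}{g-g'}\ge\ip{\Psi(g)-\Psi(g')}{g-g'}\ge\frac{\|g-g'\|^2}{1+\max\{\|g\|,\|g'\|\}} .
\]
So $G$ is single-valued, continuous and monotone on $\R^{k+1}$, and it satisfies \eqref{gs} with $\alpha=L_0=L_1=1$. By construction, $G(x^*)=0$, and $G(x)=g(w(x))$ whenever $x_k=0$.

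\medskip\noindent\emph{Step 5: sharpness.}
Fix any $x$. Put $g=G(x)$ and $y=x-\Psi(g)$, so that $g\in\mathcal A(y)$. Since $\chi(x^*)=-t\mathbf 1$, the graph $\Gamma_2$ contains a pair $(x^*+\lambda(y-x^*),g')$ for some small $\lambda\in(0,1)$. Monotonicity and the homogeneity of $h$ give $\ip g{y-x^*}\ge\ip{g'}{y-x^*}\ge h(y)$. As $\ip g{\Psi(g)}\ge\|\Psi(g)\|^2$, we obtain
\[
\ip{G(x)}{x-x^*}\ge h(y)+\|x-y\|^2 .
\]
Let $V=\{t\}\times[0,b]^k$, $\bar x=P_Vx$ and $X=\theta\|\bar x-x^*\|$. Then $X\le t/2$ and $X=h(\bar x)/t\le h(y)/t+2\|\bar x-y\|$. Multiplying by $X$ and using Young's inequality gives
\[
X^2\le h(y)+4\|\bar x-y\|^2\le8\big(\ip{G(x)}{x-x^*}+\|x-\bar x\|^2\big).
\]
Now $\|x-x^*\|^2\le2\|x-\bar x\|^2+2X^2/\theta^2$, $\|x-\bar x\|^2\le\ip{x-\bar x}{x-x^*}$, and $18/\theta^2=\kappa/3$. Consequently,
\begin{equation}\label{sharp}
\ip{G(x)}{x-x^*}+\ip{x-P_Vx}{x-x^*}\ge\frac3\kappa\|x-x^*\|^2 ,
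\end{equation}
and both terms on the left are nonnegative.

\medskip\noindent\emph{Step 6: conclusion.}
For $N=1$, take $F=G$ and $U=V$. For $N\ge2$, take $U=\R^{k+1}$, let $\lfloor N/2\rfloor$ components equal $G$, and let the others equal the monotone $1$-Lipschitz map $I-P_V$. Each type makes up at least a third of the components. In both cases all components vanish at $x^*$. By \eqref{sharp}, $U^*=\{x^*\}$ and \eqref{qs} holds with $p=2$ and $\mu=1/\kappa$.

The map $I-P_V$ reveals no new coordinate. By \eqref{chain}, an evaluation of $G$ reveals at most the next one. After at most $k/2$ evaluations, the output is therefore at distance at least $b\sqrt{k/2}>1$ from $x^*$.
\end{proof}

\subsection{The Lipschitz Terms and Tightness}

The bound $\Omega(N+\sqrt N\kappa)$ is known under mean-square Lipschitz continuity \cite{hxz}. Assumption~\ref{a2} restricts each component separately, so we include a proof for our class.

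\begin{proposition}\label{lip}
Let $\varepsilon\le1/(8\sqrt N)$ and $\nu:=\mu(16\varepsilon)^{p-2}\le1$. There is a normalized problem with $1$-Lipschitz components and $d(u_0)\le8\varepsilon$ on which every zero-respecting method needs $\Omega(N+\sqrt N/\nu)$ evaluations to reach $d(u)\le\varepsilon$.
\end{proposition}
\begin{proof}
Take $u_0=0$ and $U=B(0,8\varepsilon)$. On this set, $\nu$-strong monotonicity implies \eqref{qs}.

If $\nu>1/(4\sqrt N)$, let $F_i(u)=\nu(u-2\varepsilon\sqrt N\,\mathbf e_i)$ on $\R^N$. Then $u^*=(2\varepsilon/\sqrt N)\mathbf 1$ and $\sigma\le1$. After at most $N/2$ evaluations the distance is at least $\sqrt2\varepsilon$. This suffices, since $\sqrt N/\nu<4N$.

Otherwise, index the coordinates by the words $\omega$ of length at most $k$ over $\{1,\dots,N\}$, with $k$ large. Let $S_i\mathbf e_\omega=\mathbf e_{\omega i}$ if $|\omega|<k$, and $S_i\mathbf e_\omega=0$ if $|\omega|=k$. Let $\Pi$ be the projection onto words of length $k$. Put $\lambda=1/(4\sqrt N)$, and define $q\in(0,1)$ by $\lambda(1/q-q)=\nu$. Then $\log(1/q)\le2\sqrt N\nu$. The operators
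\[
F_i(u)=\tfrac14(S_i^\top-S_i)u+\lambda q\Pi u+\nu u-\zeta(\lambda q+\nu)\mathbf e_\emptyset
\]
are $\nu$-strongly monotone and $1$-Lipschitz.

On the orthonormal vectors $f_j=N^{-j/2}\sum_{|\omega|=j}\mathbf e_\omega$, the matrices $\E_iS_i$ and $\E_iS_i^\top$ act as $N^{-1/2}$ times the forward and backward shifts. Hence $u^*=\zeta\sum_{j\le k}q^jf_j$ is the zero of $F$. Choose $\zeta$ so that $\|u^*\|=8\varepsilon$. Then $\|F_i(u^*)\|=\|F_i(u^*)-F(u^*)\|\le8\varepsilon\le1$.

After queries with indices $i_1,\dots,i_T$, every revealed word is a subsequence of $i_1\cdots i_T$. So the revealed fraction of the words of length $j$ is at most $\binom Tj/N^j\le\frac12$ for $j\ge j_0:=\lfloor2eT/N\rfloor+1$. If $T\le\sqrt N/(22\nu)$, then $j_0\log(1/q)\le1$. For large $k$, the output then has distance at least $\frac12q^{j_0}\|u^*\|\ge4\varepsilon/e>\varepsilon$ from $u^*$. This suffices, since $\sqrt N/\nu\ge4N$.
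\end{proof}

\begin{corollary}\label{tight}
Fix $N$. Consider normalized problems with $p=2$, $\mu=1/\kappa$ and $d(u_0)\le R$, where $R\ge1$, and let $\varepsilon\le1/(8\sqrt N)$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\ge R^{2/5}$, the complexity of zero-respecting methods is $\widetilde\Theta(\kappa+\sqrt\kappa R)$.
\item For no $\delta\in(0,1)$ does a zero-respecting method achieve $\Ot(N+\sqrt N\kappa+R^{2-\delta})$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The upper bound is Theorem~\ref{fixedN}, since $R^{6/5}\le\sqrt\kappa R$. Proposition~\ref{lip} gives $\Omega(\kappa)$, and Theorem~\ref{lb} gives $\widetilde\Omega(\sqrt\kappa R)$ in its range. Outside that range, $\sqrt\kappa R=\Ot(\kappa)$.

(ii) Fix $\varepsilon$ and take $\kappa=R^{2-\delta}$. Theorem~\ref{lb} gives $\widetilde\Omega(R^{2-\delta/2})$.
\end{proof}

\subsection{The Role of Monotonicity}

The last example shows that the assumptions of \cite{clh} alone do not permit a polynomial bound.

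\begin{proposition}\label{exp}
For every $R>0$ there is an unconstrained problem with $N=3$, $\alpha=1$, $L_0=L_1=5$, $p=2$, $\mu=1/3$, $\sigma=0$ and $d(0)=R$ that satisfies Assumptions~\ref{a1}--\ref{a3} except for monotonicity. Starting from $0$, every zero-respecting method needs more than $e^{R/2}/2$ evaluations to reach $d(u)<R/2$.
\end{proposition}
\begin{proof}
Let $\Lambda_0=e^{R/2}$, and define $q\in(0,1)$ by $\Lambda_0(1/q-q)=1$. In the notation of the previous construction with a one-letter alphabet, put $Y=S_1^\top-S_1+q\Pi$ and $u^*=\zeta(q^j)_{j=0}^k$ with $\|u^*\|=R$. Then $(I+\Lambda_0Y)u^*$ is a multiple of $\mathbf e_0$. Write $v=u-u^*$ and $\psi=\min\{\Lambda_0,e^{\|v\|}\}$. On pairs $(u,t)\in\R^{k+1}\times\R$, define
\[
F_1=(v+\psi Yv,\ \psi-1),\qquad F_2=(0,\ 1-\psi),\qquad F_3=(0,\ t).
\]
Since $\ip{Yv}v\ge0$, condition \eqref{qs} holds with $\mu=1/3$, and $\psi\|Yv\|\le\|F_1\|$. The local Lipschitz constant of $F_1$ is at most $1+4\psi+\psi\|Yv\|\le5+5\|F_1\|$. That of $F_2$ is at most $\psi=1+\|F_2\|$.

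Suppose that $u$ is supported on its first $j\le\Lambda_0/2$ coordinates. For large $k$ we have $\|v\|^2\ge\frac12q^{2j}R^2\ge R^2/4$. Then $\psi=\Lambda_0$, and an evaluation reveals at most the next coordinate of $u$. Induction on $j$ completes the proof.
\end{proof}

\section{Conclusions}\label{s6}

For quasi-sharp sums of monotone generalized-smooth operators, variance reduction attains the complexity that it would have if the Lipschitz constant at the solutions were valid everywhere. The extra cost is one additive term $(R/r_*)^2$ and logarithmic factors, and no problem constant has to be known. For $\alpha=1$, the exponent of that term is optimal among zero-respecting methods.

Three questions remain open. The first is the exact complexity for growing $N$ when $(L_1R)^2$ far exceeds $N+\sqrt N\kappa$. The second is whether the additive term is optimal for $\alpha<1$. The third is whether a single-loop adaptive method such as AEG-VR can match Theorem~\ref{main}; our method searches over two scales, and its constants were chosen for the proofs rather than for practice.

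\begin{thebibliography}{99}\small
\bibitem{am} A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
\bibitem{ad} H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. arXiv:1810.05633.
\bibitem{bc} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{bss} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999.
\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{chen} Z. Chen, Y. Zhou, Y. Liang and Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. ICML, 2023.
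\bibitem{cl} S. Choudhury and N. Loizou. Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems. arXiv:2510.22421.
\bibitem{clh} Z. Chu, H. Liu and Y. Huang. Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities. arXiv:2610.14839.
\bibitem{gl} E. Greenberg and N. Loizou. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886.
\bibitem{hxz} Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. arXiv:2103.08280.
\bibitem{mish} K. Mishchenko, D. Kovalev, E. Shulgin, P. Richt\'arik and Y. Malitsky. Revisiting stochastic extragradient. AISTATS, 2020.
\bibitem{pb} B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.
\bibitem{r2} M. Rudomanov, I. Fomin, A. V. Gasnikov and F. S. Stonyakin. Descending Everest, Part II: oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171.
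\bibitem{r3} M. Rudomanov, I. Fomin, A. V. Gasnikov and F. S. Stonyakin. Descending Everest, Part III: oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296.
\bibitem{scr} A. Sadiev, L. Condat and P. Richt\'arik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255.
\bibitem{ss} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Analysis}, 1999.
\bibitem{tov} Z. Tovmasyan, G. Malinovsky, L. Condat and P. Richt\'arik. Revisiting stochastic proximal point methods: generalized smoothness and similarity. arXiv:2502.03401.
\bibitem{ty} A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.
\bibitem{vns} D. Vankov, A. Nedi\'c and L. Sankar. Generalized smooth variational inequalities: methods with adaptive stepsizes. ICML, 2024.
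\bibitem{vns2} D. Vankov, A. Nedi\'c and L. Sankar. Generalized smooth stochastic variational inequalities: almost sure convergence and convergence rates. arXiv:2410.12334.
\bibitem{zhang} J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. ICLR, 2020.
\bibitem{zhou} Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.
\end{thebibliography}

\end{document}
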